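# Locking and slipping of vehicle headings in time-varying formations with centrally symmetric convex orbits: a monodromy viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying formation (TVF) protocols for linear agents are applied to nonholonomic vehicles by controlling a hand position in front of the axle, which leaves the headings uncontrolled. This paper determines their behavior when the hands circulate around the leader on a convex orbit with half-period symmetry, such as a harmonic ellipse. For a leader of constant velocity, and under any protocol whose hand velocity errors tend to zero, each direction of travel has exactly one band of speeds in which the headings slip against the formation. This band is never empty. The headings lock with one turn per revolution below it and with no turn above it, and the mean turning rate decreases strictly across it. Uniqueness can fail without the symmetry. For harmonic ellipses we locate the band explicitly, and prove a corresponding uniqueness result for the hand offset. Finally, with exact hand tracking and distinct phases, a leader that visits the band can steer all headings to independent prescribed values by an arbitrarily small input.

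## 1. Introduction

Formation control of nonholonomic vehicles is often reduced to a linear problem by the method of Lawton, Beard and Young [1]. A point at distance $L$ in front of the axle, called the hand, is feedback linearized to a double integrator. TVF protocols for linear agents, such as those in [2, 3], can then be used. Jiang, Peng, Wen and Rahmani [3] designed fully distributed observer-based protocols, and applied them to ten vehicles whose hands circulate on an ellipse around a moving leader. Their analysis concerns the hands. The headings, which determine where body-mounted sensors point, are drawn in the simulation but not analyzed. This suggests the following question.

*When the hands have settled into a rotating formation around a moving leader, do the vehicles settle too?*

The internal dynamics of this linearization has been studied in robotics. Yun and Yamamoto [4] showed that it is unstable in backward motion, and Wang and Xu [5] gave sufficient conditions for stable full-state tracking. In a translating formation of fixed shape the headings reach consensus, as observed in [6]. In a rotating formation, however, a hand traces a trochoid-like path, which may have loops or cusps and may force the vehicle to reverse in every period.

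The same dynamics is known in geometry as the bicycle equation. Foote [7] showed that its period map, the monodromy, is a Möbius transformation. For a closed path the monodromy is hyperbolic if the curvature is below $1/L$, or if the path is convex and encloses an area above $\pi L^2$ [8, 9]. Bor, Hernández-Lamoneda and Tabachnikov [10] conjectured that for a closed strictly convex path the type of the monodromy changes exactly once as $L$ varies. Li, Wei, Zhang and Zhou [11] proved this for all star-shaped closed paths, and theirs is the closest result to ours. A closed path corresponds to a leader at rest. When the leader moves, the path is not closed, and both its shape and its total turning depend on the leader's velocity.

We treat every constant leader velocity and every hand offset, for convex orbits with half-period symmetry. The contributions are the following.

- In each direction, the leader speeds at which the headings slip form exactly one nonempty interval, on which the rotation number decreases strictly (Theorem 3.4). The slipping velocities therefore form a single ring or disc. No protocol with vanishing hand velocity errors can remove this set, and no smallness assumption is needed.
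- For harmonic ellipses the set is enclosed by explicit inequalities. For a fixed nonzero leader velocity, the offsets that cause slipping form at most one interval (Theorem 3.5). For these orbits this extends the transition theorem of [11] to a moving leader, where a second transition appears.
- With exact hand tracking and distinct phases, the leader can steer all headings independently, using an arbitrarily small input and staying arbitrarily close to a given velocity, exactly when that velocity is in the closure of the slipping set (Theorem 3.7).

## 2. Preliminaries and model formulation

### 2.1. Mathematical preliminaries

Write $e(\theta)=(\cos\theta,\sin\theta)^T$, $n(\theta)=(-\sin\theta,\cos\theta)^T$, $e_1=e(0)$ and $a\times b=a_1b_2-a_2b_1$. The vector of ones is $\mathbf 1$. Let

$$
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad S(q)=\begin{pmatrix}q_1&q_2\\q_2&-q_1\end{pmatrix},\qquad H=S(e_1).
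$$

Then $S(-q)=JS(q)J^{-1}$ and $S(a)S(b)=(a\cdot b)I-(a\times b)J$.

For $L>0$ and a continuous $T$-periodic function $q:\mathbb R\to\mathbb R^2$, consider

$$L\dot\theta=n(\theta)\cdot q(t),\tag{1}$$

$$2L\dot y=S(q(t))\,y.\tag{2}$$

Twice the polar angle of a nonzero solution of (2) solves (1). Let $\Phi(t,t')$ be the transition matrix of (2), which has determinant one. Put

$$\mathcal M(t)=\Phi(t+T,t),\qquad \Delta=\operatorname{tr}\mathcal M(t).$$

Let $F:\theta(0)\mapsto\theta(T)$ be the period map of (1) on $\mathbb R$, and let $\rho=\lim_{m\to\infty}F^m(0)/(2\pi m)$ be its rotation number. Neither $\Delta$ nor $\rho$ depends on the time origin or on a rotation of the axes. Variation of constants gives

$$\delta\Delta=\frac1{2L}\int_0^T\operatorname{tr}\big(S(\delta q(t))\,\mathcal M(t)\big)\,dt.\tag{3}$$

The first lemma collects standard facts about Möbius circle maps.

**Lemma 2.1** ([7, 12]). *The number $\rho$ depends continuously on $q$ and $L$, and $|F^m(x)-x-2\pi m\rho|<2\pi$ for all $x$ and $m\ge1$. Moreover:*

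1. *If $|\Delta|\le2$, then $\Delta=2\cos\pi\rho$. If $\Delta\ge2$, then $\rho$ is an even integer, and if $\Delta\le-2$, it is an odd integer.*
2. *If $|\Delta|<2$, then $F$ is conjugate to translation by $2\pi\rho$, through a homeomorphism that commutes with translation by $2\pi$.*
3. *If $|\Delta|>2$, then $F$ has two fixed points modulo $2\pi$. Its iterates converge to one of them, uniformly on compact subsets of the circle that omit the other.*

We also use a classical test:

$$\text{if a quadratic form }Q\text{ satisfies }Q(\mathcal My)>Q(y)\text{ for all }y\ne0,\text{ then }|\Delta|>2.\tag{4}$$

Indeed, if $\Sigma$ is the matrix of $Q$, then $\mathcal M^T\Sigma\mathcal M-\Sigma$ is positive definite, which excludes eigenvalues of modulus one.

**Lemma 2.2** ([9, Corollary 3.6]). *If $q$ is the velocity of a closed $C^1$ convex curve traversed once per period, then $\mathcal M\ne\pm I$.*

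**Lemma 2.3** (Lobry, Bonnard; see [13, Chapter 8]). *Consider a smooth system $\dot x=f(x)+\sum_ju_jg_j(x)$, $|u|\le\epsilon$, $\epsilon>0$, on a connected manifold, complete for each constant input. Suppose that every point is recurrent under $f$, and that the Lie algebra generated by $f$ and the $g_j$ spans every tangent space. Then any point can be steered to any other by a piecewise constant input.*

### 2.2. Model formulation

Follower $i\in\{1,\dots,N\}$ has heading $\theta_i\in\mathbb R$ and axle center $p_i$, with $\dot p_i$ parallel to $e(\theta_i)$. Its hand is $s_i=p_i+Le(\theta_i)$. Whatever force and torque are applied,

$$L\dot\theta_i=n(\theta_i)\cdot\dot s_i.\tag{5}$$

The leader's hand $s_0$ has velocity $V=\dot s_0$ and input $u_0=\dot V$. The desired value of $s_i-s_0$ is $h_i(t)=h(t+\tau_i)$, where the phases $\tau_i$ are constants.

**Assumption 2.4.** The orbit $h$ is smooth, $h(t+T/2)=-h(t)$, $\dot h\times\ddot h>0$, and the direction of $\dot h$ makes one turn per period $T$.

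Clockwise orbits are covered by reflection. With this convention, every nondegenerate solution of $\ddot h=-\omega^2h$, which we call a harmonic ellipse, is admissible. This includes the vehicle formation of [3].

**Assumption 2.5.** The protocol achieves $\dot s_i-V-\dot h_i\to0$ as $t\to\infty$, for every $i$.

This is the velocity part of full-state TVF tracking. Nothing is assumed about the communication graph, the observers or the rate of convergence.

**Definition 1.** Follower $i$ *locks with $m$ turns*, where $m\in\mathbb Z$, if $\theta_i(t)-2\pi mt/T$ is asymptotic to a $T$-periodic function. It *slips* if $T\theta_i(t)/(2\pi t)$ tends to a number that is not an integer.

For constant $V$, let $\Delta(V)$ and $\rho(V)$ correspond to $q=V+\dot h$. The function $\Delta$ is real analytic in $V$ and $L$. The *slipping set* is

$$\mathcal S=\{V\in\mathbb R^2:|\Delta(V)|<2\}.$$

## 3. Main results

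Section 3.1 reduces the behavior of the headings to the study of $\Delta(V)$. Section 3.2 determines the structure of $\mathcal S$, and Section 3.3 gives further results for ellipses. Section 3.4 allows the leader a bounded input.

### 3.1. Headings under an arbitrary tracking protocol

**Theorem 3.1.** *Let Assumptions 2.4 and 2.5 hold, and let $V$ be constant. Then $T\theta_i(t)/(2\pi t)\to\rho(V)$ for every follower. Every follower slips if $|\Delta(V)|<2$, and locks with $\rho(V)$ turns if $|\Delta(V)|>2$.*

*Proof.* Shift time so that $\tau_i=0$, and put $x_l=\theta_i(lT)$. By (5), Assumption 2.5 and Gronwall's inequality,

$$x_{l+m}-F^m(x_l)\to0\quad\text{as }l\to\infty,\quad\text{for each fixed }m.\tag{6}$$

Lemma 2.1 then gives $\limsup_l|x_l/l-2\pi\rho|\le2\pi/m$. Since $m$ is arbitrary and $\dot\theta_i$ is bounded for large $t$, the first claim follows. If $|\Delta|<2$, then $\rho\notin\mathbb Z$, so the follower slips.

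Let $|\Delta|>2$ and work modulo $2\pi$. Suppose that $x_l$ does not converge to the repelling fixed point. Then it lies infinitely often in a compact set $K$ that omits this point. There are arbitrarily small open arcs $U$ around the attracting point with $F(\overline U)\subset U$, and for each of them $F^m(K)\subset U$ for some $m$. By (6), $x_l$ eventually enters $U$ and stays there. Thus $x_l$ converges to one of the two fixed points. By continuous dependence over each period, $\theta_i$ is asymptotic to a lift of the corresponding periodic solution of (1). ∎

### 3.2. Formation tracking with a leader of no input

We begin with a leader at rest. The next lemma is also a consequence of [11].

**Lemma 3.2.** *Under Assumption 2.4, $0<\rho(0)\le1$. In particular, $\Delta(0)<2$.*

*Proof.* Choose the time origin so that the second component of $\dot h$ is nonnegative on $[-T/2,0]$ and nonpositive on $[0,T/2]$. The solution of (1) with $\theta(-T/2)=0$ stays in $[0,\pi]$ on the first interval. It cannot cross $2\pi$ upward on the second. Hence $\rho(0)\le1$.

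Put $A=J^{-1}\Phi(T/2,0)$. The symmetry gives $\Phi(T,T/2)=J\Phi(T/2,0)J^{-1}$, so

$$\mathcal M(0)=-A^2,\qquad \Delta(0)=2-(\operatorname{tr}A)^2.$$

If $\rho(0)=0$, then $\Delta(0)\ge2$. This forces $\operatorname{tr}A=0$ and $\mathcal M(0)=I$, contrary to Lemma 2.2. So $\rho(0)\ne0$ for every $L$.

When $L$ is below the least radius of curvature of $h$, the angles within $\pi/2$ of the direction of $\dot h$ form a forward invariant set, and $\rho(0)=1$. Continuity in $L$ now gives $\rho(0)>0$ for every $L$. ∎

The main tool is a comparison of transition matrices over an interval on which the transverse velocity changes sign at most once. Put

$$Q(y)=y_1y_2,\qquad d(M)=M_{11}M_{22}.$$

**Lemma 3.3.** *Let $t_0\le t_*\le t_1$ with $t_0<t_1$. Suppose that $q_2\ge0$ on $[t_0,t_*]$ and $q_2\le0$ on $[t_*,t_1]$. Let $M(s)$ be the transition matrix of (2) from $t_0$ to $t_1$, with $q$ replaced by $q+se_1$. Write $\alpha=M_{11}$ and $\beta=M_{22}$. Then, for every real $s$:*

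*(a) $\max(\alpha,\beta)>0$.*

*(b) $\alpha\beta<0$ if and only if $Q(y)+Q(My)<0$ for all $y\ne0$.*

*(c) If $\alpha\beta\ge0$, then $\alpha'\beta-\alpha\beta'>0$, where the prime denotes $d/ds$.*

*Proof.* Factor $M=U(t)P(t)$, where $P(t)=\Phi(t,t_0)$ and $U(t)=\Phi(t_1,t)$. Over an interval on which $q_2\ge0$, system (2) is cooperative. Its transition matrix then has positive diagonal entries and nonnegative off-diagonal entries. If $q_2\le0$, conjugation by $H$ gives positive diagonal entries and nonpositive off-diagonal entries. In both cases $d\ge1$, because the determinant is one.

(a) At $t=t_*$,

$$\alpha=U_{11}P_{11}-|U_{12}|P_{21},\qquad \beta=U_{22}P_{22}-|U_{21}|P_{12}.$$

If both were nonpositive, we would have $d(U)d(P)\le(d(U)-1)(d(P)-1)$. This is impossible since $d(U),d(P)\ge1$.

(b) Since $\det M=1$,

$$Q(y)+Q(My)=\alpha M_{21}y_1^2+2\alpha\beta y_1y_2+\beta M_{12}y_2^2 .$$

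The matrix of this form has determinant $-\alpha\beta$. The form is therefore definite exactly when $\alpha\beta<0$. Along solutions,

$$\frac{d}{dt}Q(y)=\frac{q_2|y|^2}{2L},\tag{7}$$

so $Q(y(t))$ is largest at $t_*$. A solution with $Q(y(t_*))<0$ shows that the form takes a negative value. Thus it is negative definite whenever it is definite.

(c) We have $M'=\frac1{2L}\int_{t_0}^{t_1}UHP\,dt$. Expanding the entries gives

$$
\begin{aligned}
(UHP)_{11}\beta-\alpha(UHP)_{22}
&=2\big(U_{11}U_{22}P_{11}P_{22}-U_{12}U_{21}P_{12}P_{21}\big)\\
&=2\big(d(U)+d(P)-1\big).
\end{aligned}
$$

Hence

$$\alpha'\beta-\alpha\beta'=\frac1L\int_{t_0}^{t_1}\big(d(U(t))+d(P(t))-1\big)\,dt.\tag{8}$$

Let $t\le t_*$, so that $d(P(t))\ge1$. Suppose that $d(U(t))<0$. Part (b) on $[t,t_1]$, together with (7), shows that every nonzero solution satisfies

$$Q(y(t_0))+Q(y(t_1))\le Q(y(t))+Q(y(t_1))<0.$$

Part (b) on $[t_0,t_1]$ then gives $\alpha\beta<0$, a contradiction. So $d(U(t))\ge0$.

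For $t\ge t_*$ we have $d(U(t))\ge1$. The same argument, now using $Q(y(t_1))\le Q(y(t))$, gives $d(P(t))\ge0$. The integrand in (8) is therefore nonnegative. It is continuous and is at least one at $t_*$, so the integral is positive. ∎

**Theorem 3.4.** *Let Assumption 2.4 hold, and let $L>0$ be arbitrary. For every unit vector $\nu$,*

$$\frac{d}{dv}\Delta(v\nu)>0\qquad\text{whenever }v>0\text{ and }|\Delta(v\nu)|\le2.\tag{9}$$

*There are speeds $0\le v_-(\nu)<v_+(\nu)\le\max|\dot h|$ with the following properties, for a leader of constant velocity $v\nu$ and any protocol satisfying Assumption 2.5.*

1. *If $0<v<v_-$, then $\Delta<-2$ and every follower locks with one turn.*
2. *If $v_-<v<v_+$, then $|\Delta|<2$ and every follower slips. On this interval $\rho\in(0,1)$ decreases strictly to zero.*
3. *If $v>v_+$, then $\Delta>2$ and every follower locks with no turn.*

*The function $v_+$ is real analytic. If $\Delta(0)<-2$, then $v_-$ is positive and real analytic, and $\mathcal S$ is an annulus surrounding the origin. Otherwise $v_-\equiv0$, and $\mathcal S$ is a star-shaped disc, with the origin removed when $\Delta(0)=-2$.*

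*Proof.* Rotate the axes so that $\nu=e_1$, choose the time origin as in Lemma 3.2, and put $f(v)=\Delta(ve_1)$. For $t\in[-T/2,0]$, let $M_t(s)$ be the transition matrix over $[t,t+T/2]$ for $q=\dot h+se_1$. Denote its diagonal entries by $\alpha_t(s)$ and $\beta_t(s)$. Lemma 3.3 applies to it with $t_*=0$.

*Step 1: a formula for $f'$.* Since $\dot h(t+T/2)+ve_1=-(\dot h(t)-ve_1)$, the transition matrices at speed $v$ over two consecutive half-periods are

$$M=M_t(v),\qquad \widehat M=JM_t(-v)J^{-1}.$$

Thus $\mathcal M(t)=\widehat MM$ and $\mathcal M(t+T/2)=M\widehat M$. The diagonal of $\widehat M$ is $(\beta_t(-v),\alpha_t(-v))$, and $MH+HM=2\operatorname{diag}(\alpha_t(v),-\beta_t(v))$. Pairing the times $t$ and $t+T/2$ in (3), we obtain

$$f'(v)=\frac1L\int_{-T/2}^{0}\big[\alpha_t(v)\beta_t(-v)-\beta_t(v)\alpha_t(-v)\big]\,dt.\tag{10}$$

*Step 2: if $|f(v)|\le2$, then for each $t$ at least one of $d(M_t(v))$ and $d(M_t(-v))$ is nonnegative.* Suppose that both are negative. By Lemma 3.3(b) and the identity $Q(Jy)=-Q(y)$,

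$$Q(y)+Q(My)<0,\qquad Q(z)+Q(\widehat Mz)>0\qquad(y,z\ne0).$$

Taking $z=My$ gives $Q(\widehat MMy)>-Q(My)>Q(y)$. By (4), $|f(v)|>2$, a contradiction.

*Step 3: the integrand in (10) is positive.* By Lemma 3.3(a), the vector $(\beta_t(s),\alpha_t(s))$ has a polar angle $\chi_t(s)\in(-\pi/2,\pi)$, which is smooth in $s$ and jointly continuous. The condition $d(M_t(s))\ge0$ means that $\chi_t(s)\in[0,\pi/2]$. By Lemma 3.3(c), $\chi_t'(s)>0$ at every such $s$. So each level in $[0,\pi/2]$ is met at most once, and is crossed upward.

Let $v>0$ and $|f(v)|\le2$. By Step 2 there are two cases.

- If $\chi_t(-v)\in[0,\pi/2]$, then $0\le\chi_t(-v)<\chi_t(v)<\pi$.
- If $\chi_t(v)\in[0,\pi/2]$, then $-\pi/2<\chi_t(-v)<\chi_t(v)\le\pi/2$.

In both cases $0<\chi_t(v)-\chi_t(-v)<\pi$. The integrand in (10) is a positive multiple of the sine of this difference. This proves (9).

*Step 4: the three regimes.* If $v>\max|\dot h|$, then $q_1>0$. The interval $[-\pi/2,\pi/2]$ is then forward invariant for (1), so $\rho=0$. Also,

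$$\frac d{dt}(y_1^2-y_2^2)=\frac{q_1|y|^2}{L}>0$$

along nonzero solutions of (2). By (4) and Lemma 2.1, $f(v)>2$. On the other hand, $f(0)<2$ by Lemma 3.2.

By (9), if $c\in[-2,2]$, $v_0>0$ and $f(v_0)\ge c$, then $f>c$ on $(v_0,\infty)$. Hence $f=2$ at a unique positive speed $v_+$. With $v_-=\inf\{v\ge0:f(v)>-2\}$, the stated inequalities for $\Delta$ follow.

On $[v_+,\infty)$ the rotation number is a continuous integer, so it is zero. On $[0,v_+)$ it does not vanish, because $f<2$. It is therefore positive there, by Lemma 3.2. Consequently $\rho=\pi^{-1}\arccos(f/2)$ on $[v_-,v_+]$, which is strictly decreasing. If $v_->0$, then $\rho=1$ on $[0,v_-]$ by continuity. Theorem 3.1 gives the statements about the followers.

*Step 5: the shape of $\mathcal S$.* If $\Delta(0)<-2$, then $v_->0$ in every direction. Analyticity of $v_+$, and of $v_-$ in this case, follows from (9) and the implicit function theorem. If $\Delta(0)>-2$, then $v_-=0$.

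Finally, let $\Delta(0)=-2$. Step 2 at $v=0$ gives $\chi_t(0)\in[0,\pi/2]$ for every $t$. Thus $\chi_t(v)-\chi_t(-v)>0$ for $v>0$. For small $v$ this difference is below $\pi$, uniformly in $t$. By (10), $f'>0$ for small positive $v$, and again $v_-=0$. ∎

**Remark 1.** By [11], $\Delta(0)<-2$ holds exactly when $L$ is below a critical length of the orbit. That result describes the single point $V=0$. Theorem 3.4 describes the whole velocity plane, and shows that the critical length is where the hole of the annulus closes. It also shows that no choice of offset gives locking at all leader speeds.

**Remark 2.** The half-period symmetry cannot be dropped, even for a circle. Traverse a circle of radius $L$ once, starting with tangent $e(\sigma)$. In a rotating frame, (2) has a constant coefficient proportional to the nilpotent matrix $S(e(\sigma))-J$. The transition matrix is

$$-I-\pi\big(S(e(\sigma))-J\big).\tag{11}$$

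Choose $\pi\cos\sigma=-1/2$, so that its diagonal is $(-1/2,-3/2)$. Let $h$ spend all but a short part of each period on a short arc at the starting point. As that time and that arc shrink, continuous dependence gives

$$\Delta(ve_1)\to-\tfrac12e^{x}-\tfrac32e^{-x},\qquad x=\frac{vT}{2L}.$$

The limit is $-\sqrt3$ at $e^x=\sqrt3$ and $-13/4$ at $e^x=6$. For a speed profile close to the limit, $\Delta$ thus lies in $(-2,2)$ at one speed and below $-2$ at a larger one. It exceeds $2$ at all sufficiently large speeds, as in Step 4. So there are at least two slipping bands.

### 3.3. Elliptic formations and the choice of hand offset

Let $h(t)=E(\sin\omega t,-\cos\omega t)^T$, where $\omega>0$ and $\det E>0$. The semi-axes are the singular values $r_{\min}\le r_{\max}$ of $E$. Write the leader's velocity as $V=\omega Ek$.

**Theorem 3.5.** *For this orbit and $V\ne0$, the inequality $|\Delta(V)|\le2$ implies*

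$$\frac{L|k|}{r_{\max}}\le1-|k|^2\le\frac{L}{r_{\min}}.\tag{12}$$

*If $|k|\ge1$, then $\Delta(V)>2$ for every $L$. If $0<|k|<1$, there are offsets*

$$r_{\min}(1-|k|^2)\le L_-<L_+\le r_{\max}(1-|k|^2)/|k|$$

*such that $\Delta(V)<-2$ for $L<L_-$, $|\Delta(V)|<2$ for $L_-<L<L_+$, and $\Delta(V)>2$ for $L>L_+$. On $[L_-,L_+]$ the rotation number decreases strictly from one to zero.*

*Proof.* Suppose that $|\Delta(V)|\le2$. Write

$$\mathcal M(t)=\tfrac12\Delta I+Z(t)J,\qquad Z=X_0I+S(X),$$

where $X_0(t)\in\mathbb R$ and $X(t)\in\mathbb R^2$ are periodic. The equations $2L\dot{\mathcal M}=[S(q),\mathcal M]$ and $\det\mathcal M=1$ become

$$L\dot X_0=q\cdot X,\qquad L\dot X=X_0q,\qquad X_0^2-|X|^2=c:=1-\Delta^2/4\ge0.\tag{13}$$

Formula (3) becomes

$$\delta\Delta=\frac1L\int_0^T\delta q\times X\,dt.\tag{14}$$

First we show that $X_0>0$. If $|\Delta|<2$, then $0<\rho<1$ by Theorem 3.4. So $\mathcal M(t)$ turns every nonzero vector by an angle in $(0,\pi)$. Since $y\times\mathcal My=(Jy)^TZ(Jy)$, the matrix $Z$ is positive definite. If $|\Delta|=2$, continuity along the ray through $V$ gives $X_0\ge|X|$. By (9) and (14), the solution $(X_0,X)$ of the linear system in (13) is not identically zero. It therefore never vanishes, and again $X_0>0$.

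Next, put $\xi=e(\omega t)$, so that $h=-EJ\xi$ and $q=\omega E(k+\xi)$. Define

$$w=X/X_0,\qquad \langle g\rangle=\int_0^TgX_0\,dt\Big/\int_0^TX_0\,dt.$$

Then $|w|\le1$. Periodicity of $X$ gives $\langle q\rangle=0$. Hence

$$\langle\xi\rangle=-k,\qquad\langle|k+\xi|^2\rangle=1-|k|^2.$$

Integrate the derivative of $X\times h$ over a period. Since $h\times q=\omega(\det E)\,\xi\cdot(k+\xi)$, we get

$$\omega r_{\min}r_{\max}(1-|k|^2)=\langle h\times q\rangle=L\langle w\times\dot h\rangle\le L\omega r_{\max}.$$

This is the right inequality in (12). For the left one, let $g=(k/|k|)\times\xi$. Then $|g|\le|k+\xi|$ and $\langle\dot g\rangle=-\omega|k|$. Integrating the derivative of $gX_0$ gives

$$L\omega|k|=\langle g\,q\cdot w\rangle\le\omega r_{\max}\langle|k+\xi|^2\rangle=\omega r_{\max}(1-|k|^2).$$

This proves (12), and in particular $|k|<1$.

We now differentiate with respect to $L$. By (13) and (14),

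$$\frac{\partial\Delta}{\partial L}=\frac1{L^2}\int_0^TX\times q\,dt=\frac1L\oint\frac{X\times dX}{\sqrt{c+|X|^2}}.$$

The closed curve $X(t)$ is regular, and its tangent has the direction of $q$. Since $|k|<1$, this direction increases strictly and makes one turn per period. The curve therefore bounds a convex region $K$, with positive orientation. Green's formula gives

$$\frac{\partial\Delta}{\partial L}=\frac1L\iint_K\frac{2c+|x|^2}{(c+|x|^2)^{3/2}}\,dx_1dx_2>0.\tag{15}$$

When $c=0$, the curve avoids the origin, and the formula follows by letting $c\downarrow0$ with the curve fixed.

It remains to identify the extreme regimes. If the left inequality in (12) fails at $V$, it fails at $sV$ for all $s\ge1$. Then $\Delta(V)>2$ by Theorem 3.4. This covers $|k|\ge1$, and also $L>r_{\max}(1-|k|^2)/|k|$. If the right inequality fails at $V$, it fails at $sV$ for $0<s\le1$. Then $\Delta(V)<-2$, because $\Delta(0)<2$.

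Thus, for $0<|k|<1$, $\Delta$ passes from below $-2$ to above $2$ as $L$ increases. By (15), it crosses each level in $[-2,2]$ exactly once. The formula $\rho=\pi^{-1}\arccos(\Delta/2)$ completes the proof. ∎

**Remark 3.** At $V=0$, the integration by parts with $X\times h$ is essentially the areal velocity formula of [11, Proposition 4.4]. For a circle of radius $r>L$, (12) gives

$$\omega\sqrt{r(r-L)}\le v_-<v_+\le\omega\big(\sqrt{r^2+L^2/4}-L/2\big).\tag{16}$$

Both thresholds are therefore $\omega(r-L/2)+O(\omega L^2/r)$ as $L/r\to0$. For comparison, the hand's path has curvature $r\omega^2/(r\omega-v)^2$ at its slowest point. The small-curvature criterion of [9, 10] thus gives no information on the whole interval $|v-r\omega|<\omega\sqrt{rL}$.

### 3.4. Formation tracking with bounded leader input

**Assumption 3.6.** The phases $\tau_i$ are distinct modulo $T$, and the hands are exactly in formation: $s_i=s_0+h_i$ at all times.

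The remaining dynamics is

$$\dot V=u_0,\qquad L\dot\theta_i=n(\theta_i)\cdot\big(V+\dot h_i(t)\big),\quad i=1,\dots,N.\tag{17}$$

**Theorem 3.7.** *Let Assumptions 2.4 and 3.6 hold. Let $\epsilon>0$, and let $\Omega\subset\mathbb R^2$ be open and connected with $\Omega\cap\mathcal S\ne\emptyset$. For any $V^0,V^1\in\Omega$ and $\theta^0,\theta^1\in\mathbb R^N$, there are integers $l\ge1$ and $m$, and a piecewise continuous input with $|u_0|\le\epsilon$, that keeps $V$ in $\Omega$ and takes (17) from $(V^0,\theta^0)$ at time zero to $(V^1,\theta^1+2\pi m\mathbf 1)$ at time $lT$.*

*Conversely, every velocity outside $\overline{\mathcal S}$ has a neighborhood $\Omega$ in which this conclusion fails for every $\epsilon$.*

*Proof.* Choose an open disc $D\subset\Omega\cap\mathcal S$ and a smooth function $b:\mathbb R^2\to[0,1]$ that is positive exactly on $D$. Put $u_0=b(V)u$ with $|u|\le\epsilon$. This defines a system, complete for constant $u$, on the connected manifold

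$$D\times(\mathbb R/T\mathbb Z)\times(\mathbb R^N/2\pi\mathbb Z\mathbf 1).$$

We check the hypotheses of Lemma 2.3.

First, every point is recurrent under the drift. Indeed, $V$ is constant along the drift, and the period maps $F_i$ of all followers are conjugate to translation by the same number $2\pi\rho(V)$. Choose integers $l_a\to\infty$ and $m_a$ with $l_a\rho(V)-m_a\to0$. Then $F_i^{l_a}(\theta_i)-2\pi m_a\to\theta_i$ for all $i$ simultaneously.

Next we compute the Lie algebra. The positive factor $b$ does not affect its span, so we omit it. Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm j$. For $z\in\mathbb C^N$ and $c\in\mathbb R^N$, possibly depending on $t$ and $V$, set

$$Y(z)=\sum_i\operatorname{Im}(z_ie^{-\mathrm j\theta_i})\,\partial_{\theta_i},\qquad C(c)=\sum_ic_i\,\partial_{\theta_i}.$$

With products taken componentwise,

$$[Y(z),Y(z')]=C(\operatorname{Im}\bar zz'),\qquad[C(c),Y(z)]=Y(-\mathrm jcz).$$

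The drift is $\partial_t+Y(\zeta)/L$, where $\zeta_i=V+\dot h_i(t)$. Its brackets with $\partial_{V_1}$ and $\partial_{V_2}$ produce $Y(\mathbf 1)$ and $Y(\mathrm j\mathbf 1)$, and hence $C(\mathbf 1)$. Bracketing the drift twice with $C(\mathbf 1)$ produces $Y(\zeta)$. The first bracket relation then produces $C(\operatorname{Re}\zeta)$ and $C(\operatorname{Im}\zeta)$. By the second, the algebra contains $Y(p(\operatorname{Re}\zeta,\operatorname{Im}\zeta))$ for every complex polynomial $p$ in two variables.

The numbers $\zeta_i$ are distinct, because the vectors $\dot h_i(t)$ have distinct directions. By interpolation, these fields span all the $\partial_{\theta_i}$ at each point. Together with the drift and the input fields, they span the tangent space. Lemma 2.3 now proves the claim when $V^0,V^1\in D$.

For general endpoints, move the velocity slowly within $\Omega$ from $V^0$ into $D$, and at the end from $D$ to $V^1$. Let each leg take a whole number of periods. The last leg acts on $\theta$ by a bijection that commutes with translation by $2\pi\mathbf 1$. It is therefore enough to steer, within $D$, to the preimage of $\theta^1$.

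For the converse, Theorem 3.4 gives $\overline{\mathcal S}=\{|\Delta|\le2\}$. At a velocity $V^0$ outside this set, the period map of follower 1 sends some small closed arc into its interior. By Gronwall's inequality, the same holds over every period whenever $\sup_t|V(t)-V^0|$ is small enough. A heading that starts in this arc lies in it at all times $lT$, so it cannot be steered arbitrarily. ∎

**Remark 4.** The integer $m$ is common to all followers. Hence the leader can make any follower gain any number of full turns on the others, while the formation error stays zero. This is impossible in a time-invariant formation, where all headings solve the same scalar equation and cannot pass one another. The polynomial interpolation used above is familiar from ensemble control [14], and Lie algebraic methods for finite ensembles are developed in [15]. The new ingredient is Theorem 3.4, which guarantees a recurrent region and describes it.

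## 4. Examples

The following values come from the formulas above, and no numerical simulation is used.

**Example 1.** Consider a circular formation with $r=L$. By (11), $\Delta(0)=-2$, so $v_-=0$. The angle $\varphi=\omega t-\theta$ satisfies

$$\dot\varphi\le\omega+v/L-\omega\sin\varphi.$$

The comparison equation has mean rate $\sqrt{(\omega+v/L)^2-\omega^2}$. This is below $\omega$ when $v<(\sqrt2-1)\omega r$, and then $\rho>0$. Together with (12), this gives

$$(\sqrt2-1)\,\omega r\le v_+\le\tfrac12(\sqrt5-1)\,\omega r.$$

All followers therefore slip at every positive leader speed up to 41% of the orbital speed, and lock at every speed above 62%.

**Example 2.** The ten vehicles in [3] have $L=0.12$ m, $\omega=0.5$ rad/s and

$$h(t)=10\begin{pmatrix}-1&1\\0&2\end{pmatrix}e(\omega t).$$

This is a clockwise ellipse with semi-axes $10\sqrt{3\mp\sqrt5}$, about $8.74$ m and $22.88$ m. By (12), the slipping set lies in $0.9931\le|k|\le0.9974$.

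For a leader moving at constant speed $v$ along the first axis, $|k|=v/5$. Under Assumption 2.5, the vehicles lock with one clockwise turn per revolution when $v<4.965$ m/s, and with no turn when $v>4.987$ m/s. Between these speeds lies exactly one slipping band. It is narrow because the offset is short. With exact hand tracking, it is still enough for the leader to assign all ten headings, by Theorem 3.7.

## 5. Conclusion

For convex formation orbits with half-period symmetry, a leader of constant velocity and vanishing hand velocity errors, the headings slip on exactly one band of speeds in each direction. They lock at all speeds outside the closure of that band. With exact tracking and distinct phases, the closed band consists of the velocities near which an arbitrarily small leader input controls all headings.

We have not classified locking at the threshold speeds themselves. The exact width of the band, the time needed for steering, and the number of bands for non-convex orbits also remain to be determined.
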